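# The critical penalty for data-driven aggregation in circular deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular density is to be estimated from $n$ contaminated observations and $m$ observations of the error. Johannes and Loizeau (2021) aggregate orthogonal series estimators of all dimensions up to $n$, dropping the usual empirical bound on the dimension, and obtain risk bounds when their penalty constant satisfies $\Delta\ge84$. We ask how the frequencies thereby admitted, at which the error sample is pure noise, affect the estimator. We show that an oracle inequality holds for all square integrable error densities if and only if $\Delta>1/2$. For the standard error densities we compute the critical constant above which the inequality holds and below which the loss tends to infinity. For $m=n$ it equals $\frac12\int_1^\infty t^{-1}e^{-t}dt$, for exponential, Laplace and normal errors alike. Finally, we determine the exact order of the maximal risk over Sobolev ellipsoids. It is not monotone in $m$: a larger error sample can increase the risk by an unbounded factor.

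*Keywords:* Circular deconvolution, Aggregation, Minimal penalty, Oracle inequality, Phase transition

## 1 Introduction

In deconvolution with an estimated error density, the error sample is informative only up to some frequency. Beyond it, the empirical Fourier coefficients fluctuate at a level $m^{-1/2}$, which we call the noise floor. Here we determine the effect of this floor on a fully data-driven weighted sum of orthogonal series estimators (OSE's).

We represent the circle by $[0,1)$. Let $X$ and $\varepsilon$ be independent with densities $f,\varphi\in L^2$, and let $g$ be the density of $Y=X+\varepsilon \bmod 1$. Write $\|\cdot\|$ for the $L^2$-norm and $f_j,\varphi_j,g_j$ for the coefficients in the basis $e_j(x)=\exp(-\iota2\pi jx)$. Then $g_j=f_j\varphi_j$ and $\|g\|_\infty\le\|f\|\|\varphi\|$. We always assume $\varphi_j\ne0$ and set $\Phi_j:=|\varphi_j|^{-2}$.

From independent i.i.d. samples $Y_1,\dots,Y_n\sim g$ and $\varepsilon_1,\dots,\varepsilon_m\sim\varphi$ we form $\hat g_j:=n^{-1}\sum_ie_j(-Y_i)$ and $\hat\varphi_j:=m^{-1}\sum_ie_j(-\varepsilon_i)$. With the threshold of Neumann (1997), the OSE's are
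$$\hat f^{k}:=\sum_{|j|\le k}\hat\varphi_j^+\hat g_je_j,\qquad \hat\varphi_j^+:=\hat\varphi_j^{-1}\mathbf 1\{|\hat\varphi_j|^2\ge1/m\}.$$
Let $\hat\Phi_j:=|\hat\varphi_j^+|^2$ and $\hat M_k:=\max_{0\le j\le k}\hat\Phi_j\in[1,m]$. Johannes and Loizeau (2021), hereafter JL, use the penalised contrast
$$\Upsilon_k:=-\|\hat f^k\|^2+\widehat{\rm pen}_k,\qquad \widehat{\rm pen}_k:=\Delta\frac{k\hat\lambda_k\hat M_k}{n},\qquad \hat\lambda_k:=\frac{\log^2(k\hat M_k\vee(k+2))}{\log^2(k+2)},$$
with a constant $\Delta>0$. Their estimator is $\hat f^w:=\sum_{k=1}^nw_k\hat f^k$. It uses either Bayesian weights $w_k\propto\exp(-\eta n\Upsilon_k)$ with $\eta\ge1$, or model selection weights, which put mass one on a minimiser of $\Upsilon$. In both cases
$$w_k\le\exp\big(-n(\Upsilon_k-\Upsilon_l)\big)\qquad\text{for all }k,l\le n.\tag{1.1}$$
Our results hold for all probability weights satisfying (1.1).

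Johannes and Schwarz (2013) keep the dimension below the noise floor by an empirical upper bound. JL find this bound too restrictive and remove it. They prove upper risk bounds for $\Delta\ge84$ and calibrate $\Delta$ by simulation. We ask what the removal costs, and answer in three steps.

1. Over all error densities, the smallest possible constant is not governed by the floor. The exact condition is $\Delta>1/2$ (Theorem 2.3).
2. For the usual error densities and $m\le n$, the critical constant is governed by the floor alone. It depends on $\log m/\log n$ but not on the degree of ill-posedness (Theorem 3.1).
3. The floor slows down the rate precisely when $m$ exceeds the size required by minimax theory by a diverging factor of smaller order than $\log n$ (Theorem 3.4). For smaller $m$, the logarithmic loss in the bound of JL does not occur.

The notion of a minimal penalty is due to Birgé and Massart (2007). It was developed by Arlot and Massart (2009) for regression and by Lerasle (2012) for density estimation; see the survey of Arlot (2019). Cavalier and Golubev (2006) study precise penalties for a known operator. For unknown error distributions, Comte and Lacour (2011), Kappus and Mabon (2014) and Brenner Miguel et al. (2023) prove upper bounds for sufficiently large penalties. We know of no earlier result identifying a critical constant when the error density is estimated.

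Proposition 2.1 below follows the scheme of Birgé and Massart, with an entropy bound for the weights as in Leung and Barron (2006). The main new tool is a law of large numbers across frequencies for the error sample. It is in the spirit of Salem and Zygmund (1954) and Freedman and Lane (1980), but it is quantitative and holds simultaneously over an unbounded range of dimensions.

Section 2 treats an arbitrary error density. Section 3 computes critical constants and exact rates under smoothness conditions. The proofs are given in the Appendix.

## 2 Critical penalty: arbitrary error density

**Notations.** We define $M_k,\lambda_k,{\rm pen}_k$ as above with $\Phi_j$ in place of $\hat\Phi_j$. Both penalties increase with $k$, since $\sqrt k/\log(k+2)$ does. Put
$$b_k^2:=\sum_{|j|>k}|f_j|^2,\qquad \mathcal A_m:=\sum_{j\ne0}|f_j|^2\Big(1\wedge\frac{\Phi_j}m\Big),\qquad k_m:=\max\{k:32M_k\log k\le m\}.$$
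The letters $C,c$ denote positive constants which may change from line to line. A statement about the error sample holds *with high probability* (w.h.p.) if it fails with probability at most $Cm^{-2}$. In proving such a statement we may assume that $m$ is large.

**Minimal penalty.** Given the error sample, the variance of $\hat f^k$ is about $2\hat S_k/n$, where $\hat S_k:=\sum_{j=1}^k\hat\Phi_j$. The penalty equals this quantity when $\Delta$ equals
$$\hat\rho_k:=\frac{2\hat S_k}{k\hat\lambda_k\hat M_k}\le\frac2{\hat\lambda_k}.$$

**Proposition 2.1.**

(i) *Let $0<\Delta_0<\Delta$, $K\in\mathbb N$ and $\Omega:=\{\hat\rho_k\le\Delta_0\text{ for all }K<k\le n\}$. There is a constant $C$, depending only on $\Delta,\Delta_0,K,\varphi$ and an upper bound for $\|f\|$, such that for all $n,m$*
$$\mathbb E\|\hat f^w-f\|^2\le C\Big\{\min_{k\le n}\big(b_k^2+\mathbb E\,\widehat{\rm pen}_k\big)+\mathcal A_m+m\,\mathbb P(\Omega^c)\Big\}.$$

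(ii) *Along a sequence of sample sizes, let $k\le n$ be deterministic with $k\to\infty$. Suppose that $\hat\rho_k\to\rho>\Delta$ and $k\hat M_k/n\to\infty$ in probability. Then $\|\hat f^w-f\|\to\infty$ in probability for every $f$.*

**The noise floor.** Let $\xi$ be a standard complex normal variable, so that $\mathbb E|\xi|^2=1$. Define
$$h(s):=\mathbb E\,\frac{\mathbf 1\{|\sqrt s+\xi|\ge1\}}{|\sqrt s+\xi|^2},\qquad h_0:=h(0)=\int_1^\infty\frac{e^{-t}}t\,dt=0.21938\ldots$$

**Lemma 2.2.** *Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $A>0$. W.h.p. the following hold for all $k\ge m^\alpha$ simultaneously.*

(i) *$|\hat S_k/(km)-H_k|\le\delta$, where $H_k:=k^{-1}\sum_{j=1}^kh(m/\Phi_j)$.*

(ii) *If $m/\Phi_j\le A$ for at least half of the indices $j\in\{1,\dots,k\}$, then $\hat M_k\ge(1-\delta)m$.*

**Risk bound.** We now state our first main result.

**Theorem 2.3.**

(i) *Let $\Delta>1/2$. For every $\varphi$ and $r>1$ there is a constant $C$ such that, for all $f$ with $\|f\|\le r$ and all $n,m$,*
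$$\mathbb E\|\hat f^w-f\|^2\le C\Big\{\min_{k\le n}\big(b_k^2+\mathbb E\,\widehat{\rm pen}_k\big)+\mathcal A_m+m^{-1}\Big\}.\tag{2.1}$$
*Moreover, for every $\Delta>0$, we have $\mathbb E\,\widehat{\rm pen}_k\le C\,{\rm pen}_k$ for all $k\le k_m$.*

(ii) *There is a continuous error density with values in $[\frac12,\frac32]$ for which no such constant exists in (2.1) if $\Delta\le1/2$. If $\Delta<1/2$, then for this error density and every $f$ the loss tends to infinity in probability along a sequence of sample sizes $n=m$.*

**Remark 2.4.** The value $1/2$ arises as follows. For $k\lesssim m$, Parseval's identity forces $\hat\lambda_k\ge4-o(1)$ whenever $\hat S_k$ is comparable to $k\hat M_k$. For $k\gg m$ the factor $\hat\lambda_k$ may be close to one. There, however, $\hat S_k/(k\hat M_k)$ is close to $h_0$, which is smaller than $1/4$.

**Remark 2.5.** By (i), the risk is at most of order
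$$\min_{k\le n}(b_k^2+{\rm pen}_k)+b_{k_m}^2+\mathcal A_m+m^{-1}.$$
This is the bound of JL without its exponential remainder terms, so their conditions (A1), (A2) and (A4) are not needed. For example, let $b_k^2\asymp e^{-k^{2p}}$ and $\Phi_k\asymp k^{2a}$. Then the rate $n^{-1}(\log n)^{(2a+1)/(2p)}+m^{-1}$ is attained for every $p>0$, whereas JL obtain it for $p\le1/2$.

## 3 Critical penalty and exact rate: smooth error density

**Critical constant.** We consider two classes of error densities:

- **(o)** $\Phi_j/j^{2a}\to c_\varphi\in(0,\infty)$ for some $a\ge1$;
- **(s)** $\log\Phi_j/\log j\to\infty$, in which case we set $a:=\infty$.

Let $\Delta_a:=2(1+2a)^{-3}$, with $\Delta_\infty:=0$.

**Theorem 3.1.** *Assume (o) or (s). Let $m=m_n\to\infty$ with $\log m/\log n\to\gamma\in[0,\infty)$ and $\gamma\ne2a$. Set*
$$\Delta^\star:=\Delta_a\vee\frac{2h_0}{(1+\gamma)^2}\,\mathbf 1\{\gamma<2a\}.$$

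(i) *If $\Delta>\Delta^\star$, then (2.1) holds for all $n$, with a constant that may also depend on the sequence $(m_n)$.*

(ii) *If $\Delta<\Delta^\star$, then $\|\hat f^w-f\|\to\infty$ in probability for every $f$.*

We make no claim for $\Delta=\Delta^\star$ or $\gamma=2a$. The term $\Delta_a$ comes from the well estimated frequencies, and the other term from the floor. When the floor dominates, every constant above $\Delta^\star$ may be too large for the well estimated frequencies. The next result quantifies this.

**Proposition 3.2.** *In the setting of Theorem 3.1, assume (o) and $\Delta>\Delta^\star$. For each $0<\theta<\Delta/\Delta_a-1$ there are densities $f=f^{(n)}\le2$ with*
$$\liminf_{n\to\infty}\frac{\mathbb E\|\hat f^w-f\|^2}{\min_k\mathbb E\|\hat f^k-f\|^2}\ge\theta.$$

**Illustration 3.3.** The table gives $\Delta^\star$ to three decimals.

| Error density | $a$ | $m=\sqrt n$ | $m=n$ | $m=n^3$ | $m=n^5$ |
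|---|---|---|---|---|---|
| wrapped exponential | 1 | 0.195 | 0.110 | 0.074 | 0.074 |
| wrapped (asymmetric) Laplace | 2 | 0.195 | 0.110 | 0.027 | 0.016 |
| wrapped normal, von Mises | $\infty$ | 0.195 | 0.110 | 0.027 | 0.012 |

Thus a constant which is valid for one ratio $\log m/\log n$ may give a diverging loss for a smaller ratio.

Consider Laplace errors. Unbiased risk estimation suggests the penalty $4n^{-1}\sum_{j=1}^k\Phi_j$, which corresponds to $\Delta=2\Delta_2=0.032$. With this constant the loss diverges for every $\gamma<2.7$. For $m=n$, each $\Delta\neq\Delta^\star$ gives either a diverging loss or, for suitable $f$, a risk at least $5.8$ times that of the best OSE.

**Maximal risk.** Let $\mathcal F$ be the set of densities with $\sum_{j}|j|^{2p}|f_j|^2\le r$, where $r>0$, and suppose that $\Phi_j\asymp j^{2a}$. For $p>a$, JL show that their estimator attains the minimax rate. For $p\le a$ the minimax rate is $n^{-2p/(2p+2a+1)}+m^{-p/a}$ (Johannes and Schwarz, 2013, for $p>1/2$ and $a>1$), and the bound of JL has $m/\log m$ in place of $m$. In general, neither expression is the rate of the estimator.

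**Theorem 3.4.** *Let $\Phi_j\asymp j^{2a}$ with $a>1/2$, let $0<p\le a$, and let $\Delta>1/2$. For all sufficiently large $n$ and $m$,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f^w-f\|^2\asymp n^{-\frac{2p}{2p+2a+1}}+m^{-\frac pa}+\min\Big\{\Big(\frac{\log m}m\Big)^{\frac pa},\Big(\frac mn\Big)^{\frac{2p}{2p+1}}\Big\}.$$

**Illustration 3.5.** Write $m=L\,n^{2a/(2p+2a+1)}$. The ratio of the maximal risk to the minimax rate has the following order.

| Range | Bound of JL | Exact order |
|---|---|---|
| $L\le1$ | $(\log m)^{p/a}$ | $1$ |
| $1\le L\le\log n$ | $(L^{-1}\log n)^{p/a}$ | $L^{2p/(2p+1)}\wedge(L^{-1}\log n)^{p/a}$ |
| $L\ge\log n$ | $1$ | $1$ |

Enlarging the error sample from $L=1$ to $L=(\log n)^{(2p+1)/(2p+2a+1)}$ multiplies the maximal risk by a factor of order $(\log n)^{2p/(2p+2a+1)}$. The reason is that a single $|\hat\varphi_j|^2$ just above $1/m$ raises $\hat M_k$ to order $m$ for all $k\ge j$.

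## Appendix

### A Preliminaries

We write $Z_j:=\sqrt m\,\hat\varphi_j$ and $\mu_j:=\sqrt m\,\varphi_j$, so that $|\mu_j|^2=m/\Phi_j$. The first lemma collects known results.

**Lemma A.1.**

(a) *(Neumann, 1997; see also JL, Appendix A.) $\mathbb E|\varphi_j\hat\varphi_j^+|^2\le4$ and $\mathbb E|\varphi_j\hat\varphi_j^+-1|^2\le C(1\wedge\Phi_j/m)$.*

(b) *(Hoeffding's inequality.) $\mathbb P(|\hat\varphi_j-\varphi_j|>t)\le4\exp(-mt^2/4)$.*

(c) *(Talagrand's inequality; Bousquet, 2002.) Let $U_1,\dots,U_N$ be i.i.d. centred vectors in a Euclidean space, with $\|U_1\|\le b$ and $\mathbb E\langle U_1,u\rangle^2\le\sigma^2$ for all unit vectors $u$. Let $T:=\|N^{-1}\sum_iU_i\|$. For all $\delta,x>0$,*
$$\mathbb P\Big(T>(1+\delta)\mathbb ET+\sqrt{2\sigma^2x/N}+(\tfrac13+\tfrac1\delta)bx/N\Big)\le e^{-x}.$$

(d) *(Freedman, 1975.) Let $d_i$ be martingale differences with $|d_i|\le b$, whose conditional variances sum to at most $v$. Then $\mathbb P(|\sum_id_i|>t)\le2\exp(-t^2/(2v+2bt))$.*

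**Lemma A.2.** *Let $\alpha\in(0,1]$. W.h.p., $\sum_{j=1}^k|Z_j-\mu_j|^2\le9k$ for all $m^\alpha\le k\le m^2$.*

*Proof.* Apply Lemma A.1(c) to $U_i=(e_j(-\varepsilon_i)-\varphi_j)_{j\le k}\in\mathbb C^k=\mathbb R^{2k}$. Here $b=2\sqrt k$ and $\mathbb ET\le\sqrt{k/m}$. Every trigonometric polynomial $P$ satisfies
$$\int|P|^2\varphi\le\|P\|_\infty\|P\|\|\varphi\|,\tag{A.1}$$
so we may take $\sigma^2=\sqrt k\|\varphi\|$. With $\delta=1$ and $x=4\log m$ we obtain, for large $m$, that $\sqrt mT\le3\sqrt k$ outside an event of probability $m^{-4}$. A union bound completes the proof. ∎

**Lemma A.3.** *Let $\psi:\mathbb C\to\mathbb R$ be smooth and bounded, with bounded partial derivatives up to order three. For every $j\ge1$,*
$$|\mathbb E\psi(Z_j)-\mathbb E\psi(\mu_j+\xi)|\le C(m^{-1/2}+|\varphi_j|+|\varphi_{2j}|).\tag{A.2}$$
*Moreover, for every $\alpha\in(0,1]$, w.h.p.*
$$\sup_{k\ge m^\alpha}\Big|\frac1k\sum_{j=1}^k\big\{\psi(Z_j)-\mathbb E\psi(\mu_j+\xi)\big\}\Big|\le Cm^{-\alpha/8}.\tag{A.3}$$

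*Proof.* The bounded centred variable $\zeta=e_j(-\varepsilon_1)-\varphi_j$ has $\mathbb E|\zeta|^2=1-|\varphi_j|^2$ and $\mathbb E\zeta^2=\varphi_{2j}-\varphi_j^2$. Its covariance matrix therefore differs from that of $\xi$ by $O(|\varphi_j|+|\varphi_{2j}|)$. Replace the $m$ summands of $Z_j-\mu_j$, one at a time, by independent copies of $m^{-1/2}\xi$. By Taylor's formula each replacement costs $O(m^{-1}(|\varphi_j|+|\varphi_{2j}|)+m^{-3/2})$. This proves (A.2), whether or not the $\varphi_j$ vanish.

For (A.3), put $F_k:=k^{-1}\sum_{j=1}^k\psi(Z_j)$, $G_k:=k^{-1}\sum_{j=1}^k\mathbb E\psi(\mu_j+\xi)$ and $t:=m^{-\alpha/8}$. Consider the grid obtained from $\lceil m^\alpha\rceil$ by iterating $k\mapsto\lceil(1+t)k\rceil$. For $k\le k'\le(1+t)k$, the averages of a bounded sequence up to $k$ and up to $k'$ differ by $O(t)$. It therefore suffices to treat grid points.

*Grid points $k\le e^{m^2}$.* There are at most $Cm^2/t$ of them. By (A.2) and the Cauchy–Schwarz inequality, $|\mathbb EF_k-G_k|\le C(m^{-1/2}+k^{-1/2})\le Ct$.

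Let $F_k^{(i)}$ be $F_k$ with the summand $m^{-1/2}e_j(-\varepsilon_i)$ deleted from each $Z_j$. Taylor's formula gives
$$F_k-F_k^{(i)}=m^{-1/2}P_i(\varepsilon_i)+O(m^{-1}),\qquad P_i(x)=k^{-1}{\rm Re}\sum_{j=1}^ka_{ij}e_j(-x),$$
where the $a_{ij}$ are bounded and do not depend on $\varepsilon_i$. Thus $\|P_i\|_\infty\le C$ and $\|P_i\|\le Ck^{-1/2}$, and (A.1) gives $\int P_i^2\varphi\le Ck^{-1/2}$.

The $i$-th Doob martingale difference of $F_k$ equals that of $F_k-F_k^{(i)}$. It is therefore bounded by $Cm^{-1/2}$, and its conditional variance is at most $C(m^{-1}k^{-1/2}+m^{-2})$. Lemma A.1(d) yields $\mathbb P(|F_k-\mathbb EF_k|>t)\le2\exp(-cm^{\alpha/4})$, which suffices for a union bound.

*Grid points $k>e^{m^2}$.* Let the index $0$ refer to uniformly distributed errors. We use the classical greatest common divisor bound for dilated sums (cf. Gál, 1949). Write $\psi(Z_j)=\Psi(j\varepsilon_1,\dots,j\varepsilon_m)$, where $\Psi(x):=\psi(m^{-1/2}\sum_ie_1(-x_i))$. Since $|\nabla\Psi|\le C$, the Fourier coefficients of $\Psi$ on the $m$-torus satisfy $\sum_\nu|\nu|^2|\Psi_\nu|^2\le C$. For $j=du$ and $j'=dv$ with $u,v$ coprime, it follows that
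$$|{\rm Cov}_0(\psi(Z_j),\psi(Z_{j'}))|=\Big|\sum_{\nu\ne0}\Psi_{v\nu}\overline{\Psi_{u\nu}}\Big|\le\frac C{uv}.$$
Summing over $d,u,v\le k$ gives ${\rm Var}_0F_k\le Ck^{-1}\log^2k\le Ck^{-1/2}$.

By (A.2), $\mathbb E_0F_k=\mathbb E\psi(\xi)+O(m^{-1/2})$. Also $G_k=\mathbb E\psi(\xi)+O(\sqrt{m/k})$, so $|\mathbb E_0F_k-G_k|\le Ct$. Finally, the Cauchy–Schwarz inequality gives $\mathbb P(E)\le\|\varphi\|^m\mathbb P_0(E)^{1/2}$ for every event $E$. Hence
$$\mathbb P(|F_k-\mathbb E_0F_k|>t)\le C\|\varphi\|^mt^{-1}k^{-1/4}.$$
The sum over these grid points is at most $C\|\varphi\|^mt^{-2}e^{-m^2/4}\le Cm^{-2}$. ∎

**Lemma A.4.** *The function $h$ is 1-Lipschitz and vanishes at infinity. For $a>1/2$, the function $\bar h(x):=x^{-1}\int_0^xh(t^{-2a})dt$ tends to $h_0$ as $x\to\infty$, and*
$$\bar h(x)\le\tau_a:=h_0\vee(1+2a)^{-1}\qquad\text{for all }x>0.$$

*Proof.* The law of $|\sqrt s+\xi|^2$ is a Poisson mixture of Gamma laws. Hence
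$$h(s)=\sum_{l\ge0}h_l\,e^{-s}\frac{s^l}{l!},\qquad h_l:=\frac1{l!}\int_1^\infty t^{l-1}e^{-t}dt.$$
For $l\ge1$ we have $h_l\le1/l$, and integration by parts gives $h_{l+1}\le h_l$. The stated properties of $h$ and the limit of $\bar h$ follow.

Put $\beta:=1/(2a)\in(0,1)$ and $q(u):=\sum_{l\ge1}(h_l-\tau_a)e^{-u}u^l/l!$. Since $h_0\le\tau_a$, we have $h-\tau_a\le q$. Substituting $u=t^{-2a}$ gives
$$x(\bar h(x)-\tau_a)\le\beta\int_{x^{-2a}}^\infty q(u)u^{-\beta-1}du.$$
Let $l_0\ge1$ be the first index with $h_{l_0}<\tau_a$. Then $e^uu^{-l_0}q(u)$ is non-increasing, so $q$ changes sign at most once, from positive to negative. It therefore suffices to show that the integral over $(0,\infty)$ is non-positive.

With $\pi_l:=\prod_{i=1}^{l-1}(1-\beta/i)$, that integral equals
$$\Gamma(1-\beta)\Big(\sum_{l\ge1}\frac{h_l\pi_l}l-\frac{\tau_a}\beta\Big),\qquad\text{and}\qquad\frac{\tau_a}\beta\ge\frac1{1+\beta}.$$
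Now $h_1=e^{-1}<0.368$ and $\sum_{l\ge2}h_l/l\le e^{-1}(\frac12+\frac5{18}+\frac16)+\sum_{l\ge5}l^{-2}<0.569$. Since $\pi_l\le1-\beta$ for $l\ge2$,
$$(1+\beta)\sum_{l\ge1}\frac{h_l\pi_l}l\le0.368(1+\beta)+0.569(1-\beta^2)\le0.937+\frac{0.368^2}{4\cdot0.569}<1.\qquad∎$$

### B Proofs of Section 2

The index $\varepsilon$ denotes conditioning on the error sample. Let $\check f:=\sum_j\hat\varphi_j^+g_je_j$ and
$$V_k:=\sum_{0<|j|\le k}\hat\Phi_j|\hat g_j-g_j|^2,\qquad B_k:=\sum_{|j|>k}\hat\Phi_j|g_j|^2,\qquad W_j:=\sum_{k\ge j}w_k.$$
Then $\|\hat f^k-\check f\|^2=V_k+B_k$, and the $j$-th coefficient of $\hat f^w$ is $W_{|j|}\hat\varphi_j^+\hat g_j$. Moreover $V_k=\|n^{-1}\sum_iU_i\|^2$ for the real-valued functions
$$U_i:=\sum_{0<|j|\le k}\hat\varphi_j^+(e_j(-Y_i)-g_j)e_j.$$
Given the errors, they satisfy the conditions of Lemma A.1(c) with $b^2=8\hat S_k\le8k\hat M_k$ and $\sigma^2=\|g\|_\infty\hat M_k$.

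*Proof of Proposition 2.1 (i).* We work on $\Omega$. Fix $\delta>0$ and $q<1$ such that $q_0:=(1+\delta)\sqrt{\Delta_0/\Delta}<\sqrt q$. For $K<k\le n$ we have $\mathbb E_\varepsilon V_k\le2\hat S_k/n\le(\Delta_0/\Delta)\widehat{\rm pen}_k$.

Put $u_k:=(k\hat\lambda_k)^{1/2}\ge\sqrt k$. Lemma A.1(c) with $x=tu_k$, together with $k\le n$, gives
$$\mathbb P_\varepsilon\Big((V_k/\widehat{\rm pen}_k)^{1/2}>q_0+C(\sqrt t+t)\Big)\le e^{-tu_k},\qquad t>0.$$
Integrating, we obtain $\mathbb E_\varepsilon(V_k-q\,\widehat{\rm pen}_k)_+\le C\,\widehat{\rm pen}_ke^{-cu_k}$. The definition of $\hat\lambda_k$ gives $n\,\widehat{\rm pen}_k\le\Delta u_k^2\exp(u_k\log(k+2)/\sqrt k)$. So there is a constant $K'\ge K$ such that this expectation is at most $Cn^{-1}e^{-c\sqrt k}$ for all $k>K'$. For $k\le K'$ we use $V_k\le V_{K'}$. Hence
$$R:=\max_{k\le n}(V_k-q\,\widehat{\rm pen}_k)_+\quad\text{satisfies}\quad\mathbb E_\varepsilon R\le C\hat M_{K'}/n\quad\text{on }\Omega.\tag{B.1}$$

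Fix $l\le n$ and $\theta>0$ with $(1+\theta)q<1$. We have
$$\|\hat f^k\|^2-\|\hat f^l\|^2\le\begin{cases}(1+\theta)V_k+(1+\theta^{-1})B_l,&k\ge l,\\ V_l-\frac12(B_k-B_l),&k<l.\end{cases}$$
Insert $V_k\le q\,\widehat{\rm pen}_k+R$, and use $B_k\le B_l$ if $k\ge l$. In both cases we get, for some $c_0>0$,
$$c_0(\widehat{\rm pen}_k+V_k+B_k)\le\Upsilon_k-\Upsilon_l+C(B_l+\widehat{\rm pen}_l+R).$$
By (1.1) and Gibbs' inequality for the geometric law $(e^s-1)e^{-sk}$,
$$n\sum_kw_k(\Upsilon_k-\Upsilon_l)\le\sum_kw_k\log\frac1{w_k}\le s\sum_kw_kk-\log(e^s-1).$$
Take $s=c_0\Delta/2$ and use $\Delta k/n\le\widehat{\rm pen}_k$. It follows that on $\Omega$
$$\mathbb E_\varepsilon\sum_kw_k(\widehat{\rm pen}_k+V_k+B_k)\le C(B_l+\widehat{\rm pen}_l+\hat M_{K'}/n).\tag{B.2}$$

By convexity, the left hand side dominates $\mathbb E_\varepsilon\|\hat f^w-\check f\|^2$. On $\Omega^c$ the latter is at most $\mathbb E_\varepsilon V_n+B_0\le(2+\|g\|^2)m$. Lemma A.1(a) gives $\mathbb EB_l\le4b_l^2$, $\mathbb E\hat M_{K'}\le C$ and $\mathbb E\|\check f-f\|^2\le C\mathcal A_m$. Since $\widehat{\rm pen}_l\ge\Delta/n$, the assertion follows. ∎

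*Proof of Proposition 2.1 (ii).* We have $|\mathbb E_\varepsilon V_k-2\hat S_k/n|\le\|g\|^2\hat M_k/n$. Splitting $n^2V_k$ into its diagonal and off-diagonal terms gives
$${\rm Var}_\varepsilon V_k\le n^{-3}b^4+2n^{-2}\sigma^2b^2\le C(\hat S_k/n)^2\big(n^{-1}+\hat M_k/\hat S_k\big).$$
Consequently, as long as $\|g\|_\infty$ stays bounded,
$$V_k=(1+o_P(1))\,2\hat S_k/n\quad\text{if }n\to\infty\text{ and }\hat S_k/\hat M_k\to\infty\text{ in probability}.\tag{B.3}$$

Under the assumptions, (B.3) applies and $v:=2\hat S_k/n\to\infty$ in probability. As $\mathbb E\|\check f\|^2\le4\|f\|^2$, we obtain $\|\hat f^k\|^2=(1+o_P(1))v$. Since $\widehat{\rm pen}_k=\Delta v/\hat\rho_k$, there is $c>0$ such that $\Upsilon_k\le-2cv$ with probability tending to one.

On that event, let $J$ be the first index with $\|\hat f^J\|^2\ge cv$. Every $l<J$ has $\Upsilon_l\ge-cv$, and hence $w_l\le e^{-cnv}$ by (1.1). Thus $W_J\to1$ in probability. The bound $\|\hat f^w\|^2\ge W_J^2\|\hat f^J\|^2\ge W_J^2cv$ completes the proof. ∎

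We record one more identity. Let $f=1+\sqrt{\theta v/2}\,(e_J+e_{-J})$, where $\theta>0$ is fixed and the deterministic quantities $v$ and $J$ satisfy $v\to0$, $\Phi_J/n=o(v)$ and $\Phi_J/m\to0$. Then $\hat\varphi_J^+\hat g_J=(1+o_P(1))\sqrt{\theta v/2}$, and frequency $J$ contributes $o_P(v)$ to $V_k$. Therefore
$$\Upsilon_k=-1+\widehat{\rm pen}_k-V_k-(\theta+o_P(1))\,v\,\mathbf 1\{k\ge J\},\tag{B.4}$$
with a remainder that does not depend on $k$.

*Proof of Lemma 2.2.* We have $\hat\Phi_j=m\psi_0(Z_j)$ with $\psi_0(z)=|z|^{-2}\mathbf 1\{|z|\ge1\}$. Choose $\psi_-\le\psi_0\le\psi_+$ as in Lemma A.3 with $\int_{\mathbb C}(\psi_+-\psi_-)\le\delta$. The density of $\mu_j+\xi$ is at most $1/\pi$, and $\mathbb E\psi_0(\mu_j+\xi)=h(m/\Phi_j)$. Hence (A.3) for $\psi_\pm$ gives (i).

For (ii), take a non-zero smooth $\psi\ge0$ supported in $\{1<|z|^2<(1-\delta)^{-1}\}$. Then $\mathbb E\psi(\mu+\xi)\ge c$ for $|\mu|^2\le A$. By (A.3), some $Z_j$ with $j\le k$ lies in the support of $\psi$. ∎

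*Proof of Theorem 2.3 (i).* Fix $\Delta_0\in(1/2,\Delta)$. We show that, for some $K$, the event $\Omega$ of Proposition 2.1 holds w.h.p. This gives (2.1). Let $\delta:=0.01$ and $A:=\lceil\|\varphi\|^2/\delta\rceil$.

For $k\ge Am$ we have $k^{-1}\sum_{j=1}^km/\Phi_j\le\delta$. Thus $H_k\le h_0+\delta$, and $m/\Phi_j\le1$ for at least half of the indices. By Lemma 2.2, w.h.p. all these $k$ satisfy
$$\hat\rho_k\le2(h_0+2\delta)/(1-\delta)<1/2.$$

For the remaining $k$, Lemma A.2 shows that w.h.p. $\sum_{j=1}^{Am}|\hat\varphi_j|^2\le C_1:=2\|\varphi\|^2+18A$. Suppose that $k<Am$ and $\hat\rho_k>1/2$. Then $\hat S_k>k\hat M_k/4$, so more than $k/4$ of $\hat\Phi_1,\dots,\hat\Phi_k$ are non-zero. For each of these, $|\hat\varphi_j|^2\ge1/\hat M_k$. Hence $\hat M_k\ge k/(4C_1)$, and so $\hat\lambda_k\ge4-o(1)$ as $k\to\infty$. It follows that $\hat\rho_k\le2/\hat\lambda_k\le\Delta_0$ once $k$ exceeds a constant $K$.

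Finally, let $k\le k_m$ and $T:=\hat M_k/M_k$. For $t\ge4$, the event $T>t$ requires $t<m/M_k$ and $|\hat\varphi_j|<|\varphi_j|/2$ for some $j\le k$. Lemma A.1(b) gives
$$\mathbb P(T>t)\le4k\,e^{-m/(16M_k)}\mathbf 1\{t<m/M_k\}\le4e^{-t/32}.$$
Since $\hat\lambda_k\le\lambda_k(1+\log(1\vee T))^2$, we have $\widehat{\rm pen}_k\le(1\vee T)^3{\rm pen}_k$. Taking expectations completes the proof. ∎

*Proof of Theorem 2.3 (ii).* By Rudin (1959), there are signs $\sigma_j=\pm1$ with $\|\sum_{j=1}^N\sigma_je_j\|_\infty\le5\sqrt N$ for all $N$. Let $\ell_0:=0$ and, for $i\ge1$, $\ell_i:=2^{i^2}$ and $T_i:=400\cdot4^i\ell_i$. Define
$$\varphi_0:=1,\qquad\varphi_{\pm j}:=\sigma_{j-\ell_{i-1}}T_i^{-1/2}\quad\text{for }\ell_{i-1}<j\le\ell_i.$$
The $i$-th block has supremum norm at most $2^{-i-1}$. So $\varphi$ is a continuous density with values in $[\frac12,\frac32]$.

Note that $\ell_{i-1}=o(\ell_i)$ and $T_i=\ell_i^{1+o(1)}$. For $m\ge\ell_i^{3/2}$, Lemma A.1(b) gives $\max_{j\le\ell_i}|\hat\Phi_j/\Phi_j-1|\to0$ in probability. Hence, for fixed $t\in(0,1]$ and $k=\lceil t\ell_i\rceil$,
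$$\hat S_k/(kT_i)\to1,\qquad\hat M_k/T_i\to1,\qquad\hat\lambda_k\to4\qquad\text{in probability}.\tag{B.5}$$

If $\Delta<1/2$, take $k=\ell_i$ and $n=m=\lceil\ell_i^{3/2}\rceil$. Then $\hat\rho_k\to1/2$ and $k\hat M_k/n\to\infty$, so the loss diverges by Proposition 2.1(ii). The term in braces in (2.1) stays bounded.

If $\Delta=1/2$, take $n=m=\ell_i^3$, $J=\ell_i$, $v=2JT_i/n$ and $f$ as in (B.4). By (B.3) and (B.5), both $V_k/v$ and $\widehat{\rm pen}_k/v$ tend to $t$ at $k=\lceil tJ\rceil$. Both are monotone in $k$, so $\max_{k\le J}|V_k-\widehat{\rm pen}_k|=o_P(v)$.

By (B.4), with probability tending to one, $\Upsilon_k-\Upsilon_J\ge\theta v/2$ for all $k<J$. On this event $1-W_J\le Je^{-\theta JT_i}\to0$. The loss is therefore at least $W_J^2V_{J-1}=(1+o_P(1))v$. On the other hand, the choice $k=1$ bounds the term in braces in (2.1) by $(4\theta+o(1))v$. Since $\theta>0$ is arbitrary and $\|f\|\to1$, no constant $C$ is possible. ∎

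### C Proofs of Section 3

*Proof of Theorem 3.1 (i).* Fix $\Delta_0\in(\Delta^\star,\Delta)$. Again we show that, for some $K$, the event $\Omega$ holds w.h.p. Below, $\delta>0$ is small, and the constants in $O(\delta)$ depend only on $a$ and $\gamma$.

Assume first (o), and let $\kappa:=(m/c_\varphi)^{1/(2a)}$. Fix $\alpha\in(0,1/(2a))$, with $\alpha>1/\gamma$ if $\gamma>2a$. Choose $\tau>0$ such that $m/\Phi_j\ge9\delta^{-3}$ for all $1\le j\le\tau\kappa$.

*The range $k\le\tau\kappa$.* Call $j\le\tau\kappa$ *good* if $|\hat\varphi_j-\varphi_j|\le\delta|\varphi_j|$. A good index has $\hat\Phi_j=(1+O(\delta))\Phi_j$, and any other index has $|Z_j-\mu_j|^2>9/\delta$.

By Lemma A.1(b), w.h.p. all $j\le m^\alpha$ are good. Together with Lemma A.2, this shows that w.h.p., for every $k\le\tau\kappa$, all but at most $\delta k$ of the indices $j\le k$ are good. In particular, there is a good index in $((1-2\delta)k,k]$. For large $K$ and $K<k\le\tau\kappa$ we obtain
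$$\hat M_k\ge(1-O(\delta))c_\varphi k^{2a},\qquad\hat S_k\le(1+O(\delta))\frac{c_\varphi k^{2a+1}}{2a+1}+\delta k\hat M_k,\qquad\hat\lambda_k\ge(1+2a)^2-\delta.$$
Hence $\hat\rho_k\le\Delta_a+O(\delta)$. If $\gamma>2a$, then eventually $n\le m^\alpha\le\tau\kappa$, and there is nothing more to prove.

*The range $\tau\kappa<k\le n$, for $\gamma<2a$.* We have $m/\Phi_j=(1+o(1))(j/\kappa)^{-2a}$ as $j\to\infty$, and $h$ is continuous on $[0,\infty]$. A Riemann sum approximation therefore gives $H_k-\bar h(k/\kappa)\to0$, uniformly in $k>\tau\kappa$. Also, $m/\Phi_j$ is bounded for $j\ge k/2$. By Lemma 2.2, w.h.p. and uniformly in this range,
$$\hat M_k\ge(1-\delta)m,\qquad\hat\rho_k=\frac{2\bar h(k/\kappa)}{(1+\log m/\log k)^2}+O(\delta).\tag{C.1}$$
Choose $A$ such that $\bar h\le h_0+\delta$ on $[A,\infty)$. For $A\kappa<k\le n$, (C.1) gives $\hat\rho_k\le2h_0/(1+\gamma)^2+O(\delta)$. For $\tau\kappa<k\le A\kappa$ we have $\log m/\log k\to2a$, and Lemma A.4 gives
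$$\hat\rho_k\le\Big(\Delta_a\vee\frac{2h_0}{(1+2a)^2}\Big)+O(\delta)\le\Delta^\star+O(\delta).$$
For small $\delta$, all these bounds are below $\Delta_0$.

Assume now (s), and fix $\alpha\in(0,1]$ with $8\alpha^2\le\Delta_0$. For large $m$, all $j\ge m^{\alpha/2}$ have $m/\Phi_j\le1/m$. So $H_k\to h_0$ uniformly in $k\ge m^\alpha$, and (C.1) holds there with $h_0$ in place of $\bar h$. This settles the range $m^\alpha\le k\le n$.

For smaller $k$, Lemma A.1(b) shows that w.h.p. $|\hat\varphi_j|\le|\varphi_j|+m^{-1/4}$ for all $j\le m$. Suppose that $K<k<m^\alpha$ and $\hat\rho_k>\Delta_0$. Then $\hat\Phi_j\ne0$ for some $j\in(\Delta_0k/2,k]$. If $K$ is large, this index has $|\hat\varphi_j|\le2k^{-1/(4\alpha)}$, so that $k\hat M_k\ge(k+2)^{1/(2\alpha)}$. Hence $\hat\rho_k\le2/\hat\lambda_k\le8\alpha^2\le\Delta_0$, a contradiction. ∎

*Proof of Theorem 3.1 (ii).* Suppose first that $\gamma<2a$ and $\Delta<2h_0/(1+\gamma)^2$. Under (o) we have $n/\kappa\to\infty$. Under (s) we have $n\ge m^\alpha$ for small $\alpha$. In both cases (C.1), with $\delta$ arbitrary, gives $\hat M_n/m\to1$ and $\hat\rho_n\to2h_0/(1+\gamma)^2$ in probability. Proposition 2.1(ii) applies with $k=n$.

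Otherwise $\Delta<\Delta_a$. Moreover $\gamma>1$, because $\gamma\le1$ would give $\gamma<2a$ and $2h_0/(1+\gamma)^2\ge h_0/2>2/27\ge\Delta_a$. Take $k=\lfloor n^\alpha\rfloor$ with $1/(2a+1)<\alpha<1/(2a)$. Eventually $k\le m^\alpha$, so Lemma A.1(b) gives $\max_{j\le k}|\hat\Phi_j/\Phi_j-1|\to0$ in probability. Hence $\hat\rho_k\to\Delta_a$ and $k\hat M_k/n\to\infty$, and Proposition 2.1(ii) applies again. ∎

*Proof of Proposition 3.2.* Let $J:=\lceil\log(n\wedge m)\rceil$ and $v:=2n^{-1}\sum_{j=1}^J\Phi_j$, and take $f$ as in (B.4). Lemma A.1(a) gives $\mathbb E\|\hat f^J-f\|^2\le(1+o(1))v$.

Fix an integer $A$. Lemma A.1(b), (B.3) and monotonicity in $k$ give, uniformly in $J\le k\le AJ$,
$$V_k=(1+o_P(1))(k/J)^{2a+1}v,\qquad\widehat{\rm pen}_k=(\Delta/\Delta_a+o_P(1))(k/J)^{2a+1}v.$$
For $k>AJ$ we use $\widehat{\rm pen}_k\ge\widehat{\rm pen}_{AJ}$ and $\widehat{\rm pen}_k-V_k\ge(1-q)\widehat{\rm pen}_k-R$. Here $R=O_P(1/n)=o_P(v)$, by (B.1) and the proof of Theorem 3.1(i). Also $\Upsilon_1=-1+o_P(v)$.

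Now choose $A$ large and recall that $\theta<\Delta/\Delta_a-1$. By (B.4), with probability tending to one,
$$\Upsilon_k-\Upsilon_1\ge c\,\widehat{\rm pen}_k\ge c\Delta k/n\qquad\text{for all }J\le k\le n.$$
On this event (1.1) gives $W_J\le\sum_{k\ge J}e^{-c\Delta k}\to0$. The frequencies $\pm J$ therefore contribute $(\theta+o_P(1))v$ to the loss. ∎

*Proof of Theorem 3.4.* Put
$$J_1:=n^{\frac1{2p+2a+1}},\qquad J_2:=m^{\frac1{2a}},\qquad J_3:=(m/\log m)^{\frac1{2a}},\qquad J_4:=(n/m)^{\frac1{2p+1}}.$$
The asserted rate is of order $(J_1\wedge J_2\wedge(J_3\vee J_4))^{-2p}$.

*Upper bound.* On $\mathcal F$ we have $\|f\|^2\le1+r$, $b_k^2\le rk^{-2p}$ and $\mathcal A_m+m^{-1}\le CJ_2^{-2p}$. Also $k_m\asymp J_3$ and ${\rm pen}_k\le Ck^{2a+1}/n$. The choice $k=\lceil J_1\rceil\wedge k_m$ therefore bounds the minimum in (2.1) by $C(J_1\wedge J_3)^{-2p}$.

If $J_4>J_3$, take $k=\lceil J_4\rceil$ instead. Since $\hat M_k\le m$ and $\log k\ge c\log m$, we have $\hat\lambda_k\le C$. Hence $b_k^2+\widehat{\rm pen}_k\le C(k^{-2p}+km/n)\le CJ_4^{-2p}$.

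*Lower bound.* Let $J:=\lceil J_1\wedge J_2\wedge(AJ_3\vee J_4)\rceil$, with a constant $A$ fixed below. Then $J\to\infty$ as $n,m\to\infty$. We claim that there are $c_1,c_2>0$ such that, for large $n$ and $m$, the event
$$E:=\{\hat\Phi_J=0\}\cup\{J\hat M_J/n\ge c_1J^{-2p}\}$$
has probability at least $c_2$. We distinguish three cases.

(a) Let $J=\lceil J_2\rceil$. Then $|\mu_J|\le C$. Applying (A.2) to a non-zero smooth $\psi\ge0$ supported in the open unit disc gives $\mathbb P(\hat\Phi_J=0)\ge c_2$.

(b) Let $J=\lceil J_1\rceil\le\lceil J_2\rceil$. Then $\mathbb E|\hat\varphi_J|^2\le|\varphi_J|^2+m^{-1}\le CJ^{-2a}$. By Markov's inequality, with probability at least $1/2$, either $\hat\Phi_J=0$ or $\hat\Phi_J\ge cJ^{2a}$. Since $J^{2a+1}/n\ge J^{-2p}$, the claim follows.

(c) Let $J\ge AJ_3\vee J_4$. Take a non-zero smooth $\psi\ge0$ supported in $\{1<|z|^2<2\}$, so that $\mathbb E\psi(\mu+\xi)\ge ce^{-2|\mu|^2}$. Let $k:=\lceil AJ_3\rceil$ and $\alpha:=1/(4a)$. For $k/2\le j\le k$ we have $|\mu_j|^2\le CA^{-2a}\log m$. Hence, for $A$ large enough,
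$$k^{-1}\sum_{j=1}^k\mathbb E\psi(\mu_j+\xi)\ge cm^{-\alpha/16}.$$
This exceeds the error in (A.3) for large $m$. So w.h.p. some $j\le k\le J$ has $1<|Z_j|^2<2$, and then $\hat M_J\ge m/2$. Since $Jm/n\ge J^{-2p}$, the claim follows.

Now let $f:=1+\vartheta(e_J+e_{-J})$ with $\vartheta:=\sqrt\delta\,J^{-p}$ and $0<\delta\le r/2$. For large $J$ we have $f\in\mathcal F$. Since $J\le\lceil J_1\rceil$, we also have $1/n\le\Phi_J/n=o(J^{-2p})$. Let $\Omega$ be the event from the proof of Theorem 2.3(i). Because $\widehat{\rm pen}_k\ge\Delta J\hat M_J/n$ for $k\ge J$, inequality (B.2) with $l=1$ gives
$$\mathbb E\big[\mathbf 1_\Omega W_JJ\hat M_J/n\big]\le C(\vartheta^2+n^{-1}).$$
By the definition of $E$,
$$\mathbb E\big[\mathbf 1_{\Omega\cap E}\mathbf 1\{\hat\Phi_J\ne0\}W_J^2\big]\le C\delta+o(1),$$
where $C$ does not depend on $\delta$. Lemma A.1(a) gives $\mathbb E|\hat\varphi_J^+\hat g_J|^2\le4\vartheta^2+4\Phi_J/n=(4+o(1))\vartheta^2$. By the Cauchy–Schwarz inequality,
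$$\mathbb E|W_J\hat\varphi_J^+\hat g_J-\vartheta|\ge\vartheta\,\mathbb P(\Omega\cap E)-\mathbb E\big[\mathbf 1_{\Omega\cap E}W_J|\hat\varphi_J^+\hat g_J|\big]\ge\vartheta\big(c_2-C\sqrt\delta-o(1)\big).$$
For a sufficiently small fixed $\delta$, the risk at $f$ is therefore at least $cJ^{-2p}$, which completes the proof. ∎
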